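\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Learning to Screen Agents with Private Effort Budgets:\\
A $T^{3/5}$ Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Beyhaghi, Camara, Hartline, Johnsen and Long study a school whose applicants have a private skill and a private budget on effort. For two skill levels and a known distribution of types, they prove that an optimal admission rule is a ``slanted stair'' with a prescribed slope and at most one jump. We determine how far this result extends when the school must learn the distribution while screening $T$ independent, identically distributed applicants.

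Our main result is that, for any two skill levels on opposite sides of the school's standard, every learner that posts score-based admission rules has worst-case regret $\Omega(T^{3/5})$. This holds even if skill and budget are independent and each applicant's skill is revealed afterwards. Revealing budgets as well would allow regret $O(\sqrt T)$. Learners confined to the optimal one-jump family have minimax regret $\widetilde\Theta(T^{2/3})$. A second jump, which is of no use when the distribution is known, lowers the regret to $O(T^{3/5}\log^2T)$ for every joint distribution of the two skills and the budgets. The lower bound is therefore tight up to logarithmic factors.

\section{Introduction}

A test score reflects both an applicant's skill and the time she could afford to spend preparing. \citet{BCHJL23} model this by giving each applicant a private skill and a private budget on effort. They show that a school does better by making admission random. With two skill levels, the probability of admission should rise with the score just fast enough to leave low-skill applicants indifferent to working. It should also jump upward at no more than one score.

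The slope of this rule depends only on the lower skill level. The position and height of the jump depend on the distribution of budgets, which is hard for a school to know. The school does not observe budgets, and the optimal rule hides them. Under that rule each low-skill applicant either does nothing or scores exactly at the jump. The school sees whether she could reach the jump, but not how much further she could have gone.

This paper asks what it costs to remove the assumption of a known distribution. The school screens $T$ applicants in turn and may change its rule after each one. Its \emph{regret} is its total expected loss relative to the optimal rule for the true distribution. We keep the rest of the model: two known skill levels, rules that depend only on the score, and ties broken toward less effort.

Two answers suggest themselves. Placing a jump resembles posting a price, for which the minimax regret is of order $T^{2/3}$. On the other hand, a rule is a whole menu of lotteries, and a slight change to it makes indifferent applicants reveal their budgets. One might therefore hope for the $\sqrt T$ regret that is available when budgets are observed.

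Our main result (Theorem~\ref{thm:lower}) rules out the second answer: every learner has worst-case regret $\Omega(T^{3/5})$, even with independent skills and budgets. The reason is that a low-skill applicant can reveal a larger budget only by working more. She does so only if she is repaid in admission probability, and the school bears that cost however slight the change to the rule. The proof turns this observation into an inequality that holds for all rules.

The first answer is correct for a school that stays within the family of \citet{BCHJL23}, but it is not the minimax rate. A school that sometimes adds a small second jump has regret $O(T^{3/5}\log^2T)$ (Theorem~\ref{thm:upper}). This guarantee allows any correlation between skill and budget, and it uses the skills of admitted applicants only. If the budgets are known to lie in a given set of $n\ge5$ values, the worst-case rates are, up to logarithmic factors,
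\[
\min\{\sqrt{nT},\,T^{2/3}\}\ \text{ with one jump},\qquad
\min\{\sqrt{nT},\,T^{3/5}\}\ \text{ with two jumps or arbitrary rules}.
\]

We close with two consequences. One gives the rate, again up to logarithms, when the total number of extra jumps is rationed. The other concerns the uniform effort subsidies of \citet{BCHJL23}: the lower bounds survive every fixed subsidy that is too small to guarantee perfect screening.

\paragraph*{Related Works}
The model, the slanted stairs and the optimality of one jump are due to \citet{BCHJL23}, who do not consider learning. \citet{BG20} study randomization, and \citet{HIV19} unequal costs, in strategic classification. Online strategic classification is studied by \citet{DRSWW18}, and by \citet{HPW23} when only accepted agents generate feedback.

The rate $T^{2/3}$ for posted prices goes back to \citet{KL03}. We borrow their plan of making many actions equally good and then favoring one, along with the averaging argument of \citet{ACFS02}. Our one-jump lower bound is an adaptation of that plan. \citet{PSTW23} and \citet{ZLZFTD23} study learning from threshold queries, and \citet{JTWZ26} study tradeoffs between pricing queries and samples.

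The closest work on learning is by \citet{DLS26}. They show that two choices in dynamic pricing can be as good as full feedback, and that interval queries can be polynomially stronger than threshold queries. Our second jump is an interval query, so this idea appears in their work first. Our main theorem shows that the analogue of their conclusion fails in screening with effort budgets: no menu, of any size, attains the full-feedback rate. The exponent $3/5$ also occurs in their paper, for posted prices under a curvature assumption. Here it is the rate for unrestricted rules and unrestricted budget distributions.

\citet{SBCA14} study bandits in which extra observations are sold at given prices. In our setting the price of an observation comes from the agents' incentives, and bounding it for all rules is the main step of the proof. Our learner uses successive elimination \citep{EMM06} and a standard dyadic decomposition.

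\section{Setting and Basic Structures}
\label{s:setting}

We first recall the admission game of \citet{BCHJL23}. An agent has a private skill $s\in\{s_L,s_H\}$ and a private budget $b>0$. She chooses an effort $e\in[0,b]$ and exhibits quality $se$. The principal commits to a rule that maps quality to a probability of admission. The agent's utility is that probability minus $e$. Admitting her is worth $s-\tau$ to the principal, where $0<s_L<\tau<s_H$.

We make two normalizations. First, the \emph{score} $q$ is quality divided by $s_L$, and $r=s_H/s_L>1$. Score $q$ costs a low-skill agent $q$ and a high-skill agent $q/r$. An agent's \emph{cap} $c$ is the largest score she can afford: $b$ for low skill and $rb$ for high skill. Second, we divide the principal's payoff by $s_H-s_L$. Admitting a high-skill agent then gains $w_H>0$ and admitting a low-skill agent loses $w_L>0$, where $w_H+w_L=1$.

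A \emph{rule} is any upper semicontinuous function $y:[0,\infty)\to[0,1]$. Semicontinuity ensures that best responses exist, and $y$ need not be monotone. As in the original model, an agent takes her smallest optimal score. For skill $\sigma\in\{L,H\}$ and cap $c$, call this score $q_\sigma(c)$, and let $x_\sigma(c)=y(q_\sigma(c))$ be her allocation.

A \emph{game} is a joint distribution of skill and budget. The principal's utility is
\[
U(y)=\E\big[w_H\one[\sigma=H]\,x_H(c)-w_L\one[\sigma=L]\,x_L(c)\big],
\qquad \OPT=\sup_y U(y).
\]

\begin{fact}\label{f:mono}
If $c<c'$, then either $q_\sigma(c')=q_\sigma(c)$ or $q_\sigma(c')>c$. Both $q_\sigma$ and $x_\sigma$ are nondecreasing.
\end{fact}
\begin{proof}
If the smallest maximizer on $[0,c']$ lies in $[0,c]$, it is also the smallest maximizer on $[0,c]$. Allocation is utility plus effort, and both are nondecreasing in the cap.
\end{proof}

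\begin{definition}\label{d:stair}
A \emph{stair} with $j\ge0$ jumps is a rule
\[
y(q)=\min\Big\{1,\ q+\sum_{k=1}^j J_k\one[q\ge a_k]\Big\}
\]
with heights $J_k>0$ of total $J$ and locations $0\le a_1<\dots<a_j\le1-J$. For $a,J\ge0$ with $a+J\le1$, write $y_{a,J}(q)=\min\{1,q+J\one[q\ge a]\}$.
\end{definition}

Stairs in this paper always have slope $1$ in the score, which is slope $1/s_L$ in quality. The rules $y_{a,J}$ form the optimal family of \citet{BCHJL23}.\footnote{They place the jump infinitesimally above a low-skill cap. We allow every location and take suprema instead.}

\begin{fact}\label{f:stair}
Under a stair of total height $J$, a low-skill agent chooses the last jump she can afford, or $0$ if there is none. A high-skill agent chooses $\min\{c,1-J\}$.
\end{fact}
\begin{proof}
On $[0,1-J]$, the function $y(q)-q$ is a step function that rises at the jumps, and $y(q)-q/r$ is strictly increasing. From $1-J$ on, $y=1$.
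\end{proof}

\subsection{The Repeated Admission Game}

A \emph{learner} knows $s_L,s_H,\tau$ and the horizon $T$, but not the game. In round $t$ it posts a rule $y_t$, possibly at random, and a new agent drawn independently from the game responds. The learner sees her score, the admission decision and, if she is admitted, her skill. There is no other communication. The regret is
\[
\E\sum_{t=1}^T\big(\OPT-U(y_t)\big).
\]
Each term lies in $[0,1]$. A \emph{$j$-jump learner} posts only stairs with at most $j$ jumps.

\subsection{Comparing a Rule with a Mixture of One-jump Stairs}

The next lemma reads the low-skill utility curve as the distribution of a random jump, much as a monotone allocation rule is read as a random price in auction theory \citep{Mye81}.

\begin{lemma}[Mixture]\label{l:mix}
For every rule $y$ there are a number $J\in[0,1]$ and a random variable $A\in[0,1-J]$ such that, for each cap $c$,
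\begin{align}
x_H(c)&\le\min\{c,1-J\}+J\Pr[A\le c],\label{e:high}\\
x_L(c)&=\E\big[(A+J)\one[A\le c]+\rho(c,A)\big].\label{e:low}
\end{align}
Here the \emph{excess effort} $\rho(c,A)=q_L(c)-A\one[A\le c]$ is almost surely nonnegative.
\end{lemma}
\begin{proof}
Let $u(c)=\max_{0\le q\le c}(y(q)-q)$. This function is nonnegative, nondecreasing, right-continuous, and constant on $[1,\infty)$. Put $J=u(1)$. Since $J+q_L(1)=x_L(1)\le1$, we have $u(1-J)=J$. If $J>0$, let $A$ have distribution function $u/J$. If $J=0$, let $A=0$. In both cases $u(c)=J\Pr[A\le c]$.

Every $q\le c$ has $y(q)\le\min\{1,c+u(c)\}=\min\{c,1-J\}+u(c)$, which gives \eqref{e:high}. Equation \eqref{e:low} restates $x_L(c)=u(c)+q_L(c)$. Finally, $u(q_L(c))=u(c)$, so $A$ has no mass in $(q_L(c),c]$. Hence $\rho(c,A)\ge0$ almost surely.
\end{proof}

Let $F_\sigma(a)$ be the probability that the agent has skill $\sigma$ and cap at least $a$. For $a,J\ge0$ with $a+J\le1$, define
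\begin{align}
G(J)&=\E\big[\one[\sigma=H]\min\{c,1-J\}\big]=\int_0^{1-J}F_H(t)\,dt,\nonumber\\
V(a,J)&=w_HG(J)+w_HJF_H(a)-w_L(a+J)F_L(a).\label{e:V}
\end{align}
The function $V$ takes values in $[-w_L,w_H]$ and is $1$-Lipschitz in $J$. By Fact~\ref{f:stair}, $U(y_{a,J})\ge V(a,J)$, with equality if $J>0$. By Lemma~\ref{l:mix}, $U(y)\le\E\,V(A,J)$ for every rule $y$. Therefore
\begin{equation}\label{e:opt}
\OPT=\sup_{a,J}V(a,J).
\end{equation}
This recovers the optimality of one jump proved by \citet{BCHJL23}. It discards the term $\rho$, which our lower bound will keep. It also gives a benchmark for learning.

\begin{proposition}\label{p:full}
If every agent's skill and budget are revealed after her round, a one-jump learner has regret $O(\sqrt T)$.
\end{proposition}
\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas90}, the empirical versions of $F_H$ and $F_L$ from $t$ agents have expected uniform error $O(t^{-1/2})$. By \eqref{e:V}, so does the empirical version of $V$. Post a stair that maximizes it to within $1/T$, and sum over $t$.
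\end{proof}

\section{The Regret Lower Bound for 2-skill, Independent-budget Types}
\label{s:lower}

This section shows that the rate of Proposition~\ref{p:full} is out of reach when budgets stay private. Call a learner \emph{informed} if it is told the skill distribution, is told that skill and budget are independent, is given a set of at most $n$ values that contains all budgets, and sees the skill of every agent after her round.

\begin{theorem}[Main Result]\label{thm:lower}
For all $0<s_L<\tau<s_H$ there is a constant $C_0>0$ such that the following hold for all $n\ge5$ and $T\ge32$.
\begin{enumerate}
\item Every informed learner has regret at least $C_0\min\{\sqrt{nT},T^{3/5}\}$ on some game.
\item Every informed one-jump learner has regret at least $C_0\min\{\sqrt{nT},T^{2/3}\}$ on some game.
\end{enumerate}
In both parts the game has independent skill and budget, and at most $n$ budgets, all in $(0,1]$.
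\end{theorem}

\subsection{Discussion of the Exponent in Theorem~\ref{thm:lower}}

We first give an informal account. Take $K$ equally good locations for the jump, spaced about $1/K$ apart, and make one of them slightly better. A learner that tries one location at a time faces a $K$-armed bandit and loses about $\sqrt{KT}$.

A second jump can isolate the low-skill agents between two neighboring locations. This group has probability about $1/K$. Counting it has $K$ times less variance than counting everyone who clears a jump, so it is $K$ times as informative. But the low-skill agents with large budgets now climb to the second jump, and their allocation rises by about $1/K$. Buying the information of $T$ ordinary rounds in this way costs about $T/K^2$. The two losses are equal at $K=T^{1/5}$, where both are $T^{3/5}$.

The proof must show that no other rule buys information more cheaply. In particular, independence means that high-skill agents also carry information about low-skill budgets, and the proof must account for it.

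\subsection{The Hard Games}

Fix $0<\kappa\le(1-1/r)/4$ and an integer $K$ with $2\le K\le T^{1/3}$. Put
\[
\delta=\frac{\kappa}{2K},\qquad \beta=\frac2\kappa,\qquad z=1-\kappa,\qquad
c_i=1-2\kappa+i\delta\quad(0\le i<K),\qquad c_K=1.
\]
Then $\kappa<1/4$, $c_0>\max\{1/2,1/r\}$ and $c_{K-1}<z$. For $1\le i\le K$, let
\[
N_i=1+2\delta(K-i)\in[1,5/4],\qquad f_i=(c_{i-1}+\kappa)N_i,\qquad M_i=(f_i-f_K)/\kappa.
\]
Since $3/4\le c_{i-1}+\kappa\le1$, for $1\le i<K$ we have
\[
f_i-f_{i+1}=2\delta(c_{i-1}+\kappa)-\delta N_{i+1}\in(0,2\delta].
\]
Hence $0\le M_i\le1\le N_i$. We give $2K+1$ budgets the following weights, where $1\le i<K$:
\[
\begin{array}{c|cc|ccc}
\text{budget } b & c_i/r & z/r & c_0 & c_i & c_K\\ \hline
\text{weight } \omega(b) & (f_i-f_{i+1})/\kappa & \beta & \beta & 2\delta & 1
\end{array}
\]
The total weight $Z=2\beta+M_1+N_1$ satisfies $4\le Z\le5/\kappa$.

Call $c_0,\dots,c_K$ the \emph{large} budgets. They give high-skill agents caps above $1$. The other budgets are below $c_0$, and they give high-skill agents the caps $c_1,\dots,c_{K-1}$ and $z$. Note that $N_i$ is the total weight of $c_i,\dots,c_K$, and $M_i$ is the total weight of $c_i/r,\dots,c_{K-1}/r$.

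In \emph{game $0$} the budget is $b$ with probability $\omega(b)/Z$. Independently, the skill is high with probability $w_L$ and low with probability $w_H$. For $1\le i\le K$, \emph{game $i$} is the same except that weight
\[
\eta=\frac\kappa2\sqrt{K/T}
\]
is moved from budget $c_i$ to budget $c_{i-1}$. Since $K^3\le T$, we have $\eta\le\delta$.

Let $\omega_i$ be the weights in game $i$, and let $w=w_Hw_L$. Up to an additive constant, the principal's utility in game $i$ is $(w/Z)\,W_i(y)$, where
\[
W_i(y)=\sum_b\omega_i(b)\big(x_H(rb)-\min\{1,rb\}-x_L(b)\big).
\]

Put $g=2-f_K\ge1$. Fix $i\ge1$ and consider $y_{a,\kappa}$ as $a$ decreases to $c_{i-1}$. By Fact~\ref{f:stair}, $W_0$ tends to $\beta\kappa+\kappa M_i-f_i=g$, and $W_i$ tends to $g+\eta(c_{i-1}+\kappa)$. Thus
\begin{equation}\label{e:sup}
\sup_yW_0(y)\ge g,\qquad \sup_yW_i(y)\ge g+\tfrac34\eta\quad(1\le i\le K).
\end{equation}

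\subsection{The Proof of Theorem~\ref{thm:lower}}

A rule can distinguish game $i$ from game $0$ only if the budgets $c_{i-1}$ and $c_i$ lead to different scores.

\begin{definition}
The \emph{separations} of a rule $y$ are the elements of
\[
B_L=\{1\le i\le K: q_L(c_{i-1})\ne q_L(c_i)\},\qquad
B_H=\{1\le i\le K: q_H(rc_{i-1})\ne q_H(rc_i)\}.
\]
Its number of \emph{extra separations} is $\nu(y)=\max\{|B_L|-1,0\}+|B_H|$.
\end{definition}

By Fact~\ref{f:stair}, a stair with $j$ jumps has $|B_L|\le j$ and $B_H=\emptyset$. Hence it has
\begin{equation}\label{e:stairnu}
\nu(y)\le\max\{j-1,0\}.
\end{equation}

The proof has three steps. Each extra separation costs utility. Each yields a limited amount of information. Finally, a learner with few of them cannot find the best jump.

\begin{lemma}[The price of separation]\label{l:price}
Every rule satisfies $W_0(y)\le g-\delta\nu(y)$.
\end{lemma}
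\begin{proof}
Take $J$ and $A$ from Lemma~\ref{l:mix}, and put $\theta=x_H(z)-z$. Then $\theta\le J$ by \eqref{e:high}, and $\kappa-\theta=1-x_H(z)\ge0$. Let $N(a)$ be the total weight of budgets that are at least $a$. Let $M(a)$ be the total weight of the budgets $c_i/r$ with $1\le i<K$ and $c_i\ge a$.

High-skill agents with large budgets contribute at most $0$ to $W_0$. Apply \eqref{e:high} to the high-skill caps $c_1,\dots,c_{K-1}$, and \eqref{e:low} to all low-skill agents. This gives $W_0(y)\le\E\,\Phi$, where
\[
\Phi=\beta\theta+JM(A)-(A+J)N(A)-\sum_b\omega(b)\rho(b,A).
\]
We claim that, almost surely,
\begin{equation}\label{e:claim}
\Phi\le g-(\kappa-\theta)-\delta\max\{|B_L|-1,0\}.
\end{equation}

\emph{Case 1: $A\le c_0$.} Here $M(A)\le1$ and $N(A)\ge\beta+1$. So $\Phi\le\beta(\theta-J)\le\theta-J\le\theta$. This implies \eqref{e:claim}, because $g\ge1\ge\kappa+K\delta$.

\emph{Case 2: $c_{i-1}<A\le c_i$ for some $i\ge1$.} Here $M(A)=M_i\le N_i=N(A)$. Since $\theta\le J$,
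\begin{align*}
\beta\theta+JM_i-(A+J)N_i
&\le\theta(\beta+M_i-N_i)-AN_i\\
&=g-(\kappa-\theta)(\beta+M_i-N_i)-(A-c_{i-1})N_i\\
&\le g-(\kappa-\theta)-(A-c_{i-1}).
\end{align*}
The last step uses $\beta+M_i-N_i\ge1$ and $N_i\ge1$. It remains to charge $\delta$ for each element of $B_L$ other than $i$.

Suppose $k\in B_L$ and $k<i$. Then $c_k<A$, so $\rho(c_k,A)=q_L(c_k)$. By Fact~\ref{f:mono} this exceeds $c_{k-1}\ge1/2$. Since $\omega(c_k)=2\delta$, we get $\omega(c_k)\rho(c_k,A)\ge\delta$.

Suppose $B_L$ has elements above $i$, and let $j$ be the largest. There are at most $j-i$ of them. By Fact~\ref{f:mono}, $q_L(c_K)\ge q_L(c_j)>c_{j-1}$. Since $\omega(c_K)=1$,
\[
(A-c_{i-1})+\omega(c_K)\rho(c_K,A)=q_L(c_K)-c_{i-1}>(j-i)\delta.
\]
These charges use distinct budgets, and all unused terms are nonnegative. This proves \eqref{e:claim}.

To finish, we show that $\kappa-\theta\ge\delta|B_H|$. This is clear if $B_H$ is empty. Otherwise Fact~\ref{f:mono} gives $q_H(rc_K)>rc_0$, so the high-skill agent with budget $c_K$ has utility less than $1-c_0=2\kappa$. She can afford the score $q_H(z)\le1$. Therefore $x_H(z)-1/r<2\kappa$. As $1/r\le1-4\kappa$, we obtain $\kappa-\theta=1-x_H(z)>2\kappa\ge\delta K$.
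\end{proof}

Let $D_i(y)$ be the Kullback--Leibler divergence $\KL(P\,\|\,Q)$, where $P$ and $Q$ are the laws of the triple (skill, score, decision) under rule $y$ in games $0$ and $i$ respectively.

\begin{lemma}[The information in separation]\label{l:info}
Every rule satisfies $\sum_{i=1}^KD_i(y)\le\eta^2\big(1+K\nu(y)/\kappa\big)$.
\end{lemma}

Write $\E_i$ for expectation when a given learner plays game $i$.

\begin{lemma}[Few separations]\label{l:few}
If an informed learner has $\E_0\sum_t\nu(y_t)\le\kappa T/K$, then its regret in one of the games $1,\dots,K$ is at least $w\kappa^2\sqrt{KT}/80$.
\end{lemma}

These two lemmas are proved in Appendix~\ref{a:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part 1, take $K=\min\{\lfloor(n-1)/2\rfloor,\lfloor T^{1/5}\rfloor\}$. Then $K\ge2$, $2K+1\le n$ and $K\ge\frac13\min\{n,T^{1/5}\}$. If the hypothesis of Lemma~\ref{l:few} holds, that lemma gives the bound. If it fails, then \eqref{e:sup} and Lemma~\ref{l:price} show that the regret in game $0$ is at least
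\[
\frac wZ\cdot\delta\cdot\frac{\kappa T}{K}\ \ge\ \frac{w\kappa^3}{10}\cdot\frac T{K^2}\ \ge\ \frac{w\kappa^3}{10}\sqrt{KT}.
\]
The last step uses $K^5\le T$.

For part 2, take $K=\min\{\lfloor(n-1)/2\rfloor,\lfloor T^{1/3}\rfloor\}$. By \eqref{e:stairnu}, a one-jump learner has $\nu(y_t)=0$ in every round, so Lemma~\ref{l:few} applies. In both parts $C_0=w\kappa^3/40$ suffices.
\end{proof}

\section{Learners with a Second Jump}
\label{s:upper}

This section shows that both parts of Theorem~\ref{thm:lower} are tight up to logarithmic factors. The learners here see the skills of admitted agents only, and they do not need independence.

\begin{theorem}\label{thm:upper}
Let $T\ge3$. The following guarantees hold, with absolute constants, for every joint distribution of the two skills and the budgets.
\begin{enumerate}
\item There is a two-jump learner with regret $O(T^{3/5}\log^2T)$.
\item There is a one-jump learner with regret $O(T^{2/3}\log^{2/3}T)$.
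\item Given a set of $n$ values that contains all budgets, there is a one-jump learner with regret $O(\sqrt{nT}\log T)$.
\end{enumerate}
\end{theorem}

\subsection{Candidates and Probes}

Write $\Lambda=\ln T$ and fix an accuracy $\eps\in[1/T,1/4]$. The learner first builds a finite set $X$ of jump locations.
\begin{itemize}
\item If no set of budgets is given, it posts $y_{0,0}$ for $\lceil1/\eps\rceil$ rounds. The set $X$ consists of the observed scores and the nonnegative multiples of $\eps$.
\item If budgets $b_1,\dots,b_n$ are given, $X$ consists of $0$ and the points $b_i+\xi$. Here $\xi\in(0,\eps]$ is smaller than every positive gap between the numbers $b_1,\dots,b_n,rb_1,\dots,rb_n$.
\end{itemize}
Points above $1-\eps$ are discarded. So $|X|=O(1/\eps)$ in the first case and $|X|\le n+1$ in the second.

A \emph{candidate} is a pair $(a,J)$ with $a\in X$, $J$ a positive multiple of $\eps$, and $a+J\le1$. Let $V^*$ be the largest value of $V$ on candidates. The \emph{cost} of posting a rule $y$ is $\max\{V^*-U(y),0\}$.

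\begin{lemma}[Discretization]\label{l:grid}
$\E\,V^*\ge\OPT-5\eps$.
\end{lemma}

The second jump is used only through the following lemma.

\begin{lemma}[Interval probes]\label{l:probe}
Let $(a,J)$ be a candidate, and let $a'\in X$ satisfy $a<a'\le a+\sqrt\eps$. There is a two-jump stair $y$, depending only on $a,a',J,\eps$, such that:
\begin{enumerate}
\item an agent's score is in $[a,a')$ if and only if her cap is;
\item $y(a)\ge\frac12\min\{a+J,\frac12\}$;
\item $U(y)\ge V(a,J)-3\sqrt\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J'=\min\{J,1-a'\}$. Then $J'\ge\eps$ and $J-J'\le a'-a\le\sqrt\eps$. Give $y$ a jump of height $J'-\eps/2$ at $a$ and a jump of height $\eps/2$ at $a'$. Part 1 follows from Fact~\ref{f:stair}, since $a'\le1-J'$. For part 2,
\[
y(a)=a+J'-\eps/2\ge\tfrac12(a+J')\ge\tfrac12\min\{a+J,\,1-\sqrt\eps\}.
\]
For part 3, compare $y$ with $y_{a,J'}$. High-skill allocations fall by at most $\eps/2$, and low-skill allocations rise by at most $a'-a\le\sqrt\eps$. Also $V(a,J')\ge V(a,J)-\sqrt\eps$.
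\end{proof}

The learner measures $F_H$ and $F_L$ directly at only one location in each window of width $\sqrt\eps$. It reaches the other locations by interval probes. This gives part 2 of the next lemma.

\begin{lemma}[Estimation]\label{l:epoch}
Let $\eps<\gamma\le1$, and let $\mathcal C$ be a nonempty set of candidates, each with $V\ge V^*-\gamma$. With probability at least $1-T^{-2}$, the learner can estimate $V$ on all of $\mathcal C$ to within $\gamma/8$ in either of the following ways.
\begin{enumerate}
\item If $|X|=O(T)$, it can use one-jump stairs at total cost $O(|X|\Lambda^2/\gamma)$.
\item If $|X|=O(1/\eps)$, it can use stairs with at most two jumps at total cost
$O\big(\Lambda^5/\eps+\Lambda^5/(\gamma\sqrt\eps)\big)$. Only $O(\Lambda^5/(\gamma\eps))$ rounds use two jumps.
\end{enumerate}
\end{lemma}

Lemmas~\ref{l:grid} and~\ref{l:epoch} are proved in Appendix~\ref{a:upper}.

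\subsection{The Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The learner starts with all candidates and with $\gamma=1$. While $\gamma>\eps$, it runs the following epoch. It estimates $V$ on the remaining candidates by Lemma~\ref{l:epoch}, deletes those whose estimate is more than $\gamma/4$ below the best estimate, and halves $\gamma$. After the last epoch it posts a surviving candidate in every round. It stops at round $T$, wherever that falls.

Suppose all estimates succeed, which has probability at least $1-1/T$. A best candidate is then never deleted, and the survivors of the epoch with parameter $\gamma$ have $V\ge V^*-\gamma/2$. So the hypothesis of Lemma~\ref{l:epoch} holds in each epoch, and each round after the last epoch costs at most $\eps$.

Building $X$ adds regret $O(1/\eps)$, and failure of an estimate adds at most $1$ in expectation. Summing over epochs and using Lemma~\ref{l:grid}, the regret is
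\begin{equation}\label{e:total}
O\big(\eps T+\Lambda^5\eps^{-3/2}\big)\ \text{ with two jumps},\qquad
O\big(\eps T+|X|\Lambda^2/\eps\big)\ \text{ with one jump}.
\end{equation}
For the three parts of the theorem, take $\eps=T^{-2/5}\Lambda^2$, $\eps=(\Lambda^2/T)^{1/3}$ and $\eps=\Lambda\sqrt{n/T}$ respectively. Each bound is then $O(\eps T)$. If the chosen $\eps$ exceeds $1/4$, the bound holds trivially because regret is at most $T$.
\end{proof}

\subsection{Results with Rationed Jumps and with Subsidies}

The same lemmas describe the whole passage from $T^{2/3}$ to $T^{3/5}$. Say that a stair with $j$ jumps has $\max\{j-1,0\}$ \emph{extra jumps}.

\begin{corollary}\label{c:ration}
Fix $s_L<\tau<s_H$, and let $S\ge1$ and $T\ge32$. Consider learners that post only stairs and use at most $S$ extra jumps in total. Up to factors polylogarithmic in $T$, their minimax regret is
\[
\min\big\{T^{2/3},\ T^{3/5}+T/\sqrt S\big\}.
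\]
\end{corollary}
\begin{proof}
For the lower bound, Theorem~\ref{thm:lower} gives $\Omega(T^{3/5})$. This suffices if $\kappa T/S<2$, since then $T/\sqrt S=O(\sqrt T)$. Otherwise take $K=\lfloor\min\{\kappa T/S,T^{1/3}\}\rfloor\ge2$. By \eqref{e:stairnu}, $\sum_t\nu(y_t)\le S\le\kappa T/K$. Lemma~\ref{l:few} then gives the further bound $\Omega(\min\{T/\sqrt S,T^{2/3}\})$.

For the upper bound, the two-jump learner uses $O(\Lambda^5/\eps^2)$ extra jumps when its estimates succeed. This is at most $S$ for $\eps=\max\{T^{-2/5}\Lambda^2,\,C\Lambda^{5/2}/\sqrt S\}$ with a large constant $C$. Should it run out of extra jumps, it posts $y_{0,0}$ thereafter. By \eqref{e:total} its regret is $O(\eps T)$, a bound that is again trivial if $\eps>1/4$. Use this learner or the one-jump learner, whichever has the better guarantee.
\end{proof}

Thus extra jumps begin to help at about $S=T^{2/3}$ and stop helping at about $S=T^{4/5}$.

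\citet{BCHJL23} also consider a subsidy $d$ that is added to every agent's budget, and they show that it cannot hurt a principal who knows the game. Its effect on the rate of learning has a sharp threshold.

\begin{corollary}\label{c:subsidy}
Suppose a fixed, known subsidy $d\ge0$ applies in every round, both to the learner and to the benchmark. If $d\ge s_L/s_H$, the minimax regret is zero. If $d<s_L/s_H$, Theorems~\ref{thm:lower} and~\ref{thm:upper} continue to hold, with $C_0$ depending also on $d$.
\end{corollary}
\begin{proof}
If $d\ge1/r$, every high-skill cap is at least $1$. Then $y_{0,0}$ admits all high-skill agents and no low-skill agents. If $d<1/r$, choose $\kappa$ small enough that $(1-2\kappa)/r>d$. Every budget in the hard games then exceeds $d$. Subtracting $d$ gives games whose subsidized versions are the hard games. Theorem~\ref{thm:upper} applies directly to the subsidized budgets.
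\end{proof}

We have not closed the logarithmic gaps between the upper and lower bounds. We also leave open the minimax rate for more than two skill levels.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{ACFS02}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002).
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Beyhaghi et~al.(2023)]{BCHJL23}
Beyhaghi, H., Camara, M.~K., Hartline, J., Johnsen, A., and Long, S. (2023).
Screening with disadvantaged agents. In \emph{FORC 2023}, LIPIcs 256, pages 6:1--6:20. arXiv:2305.18068.

\bibitem[Braverman and Garg(2020)]{BG20}
Braverman, M. and Garg, S. (2020).
The role of randomness and noise in strategic classification. In \emph{FORC 2020}, LIPIcs 156, pages 9:1--9:20.

\bibitem[Dai et~al.(2026)]{DLS26}
Dai, Y., Lin, T., and Slivkins, A. (2026).
The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345.

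\bibitem[Dong et~al.(2018)]{DRSWW18}
Dong, J., Roth, A., Schutzman, Z., Waggoner, B., and Wu, Z.~S. (2018).
Strategic classification from revealed preferences. In \emph{EC 2018}, pages 55--70.

\bibitem[Even-Dar et~al.(2006)]{EMM06}
Even-Dar, E., Mannor, S., and Mansour, Y. (2006).
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7:1079--1105.

\bibitem[Harris et~al.(2023)]{HPW23}
Harris, K., Podimata, C., and Wu, Z.~S. (2023).
Strategic apple tasting. In \emph{NeurIPS 2023}.

\bibitem[Hu et~al.(2019)]{HIV19}
Hu, L., Immorlica, N., and Vaughan, J.~W. (2019).
The disparate effects of strategic manipulation. In \emph{FAT* 2019}, pages 259--268.

\bibitem[Jin et~al.(2026)]{JTWZ26}
Jin, Y., Tang, W., Wang, Y., and Zhang, M. (2026).
Query-sample tradeoffs for revenue maximization. arXiv:2611.31982.

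\bibitem[Kleinberg and Leighton(2003)]{KL03}
Kleinberg, R. and Leighton, T. (2003).
The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS 2003}, pages 594--605.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
Lattimore, T. and Szepesv\'ari, C. (2020).
\emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Massart(1990)]{Mas90}
Massart, P. (1990).
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3):1269--1283.

\bibitem[Myerson(1981)]{Mye81}
Myerson, R.~B. (1981).
Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73.

\bibitem[Paes~Leme et~al.(2023)]{PSTW23}
Paes~Leme, R., Sivan, B., Teng, Y., and Worah, P. (2023).
Pricing query complexity of revenue maximization. In \emph{SODA 2023}. arXiv:2111.03158.

\bibitem[Seldin et~al.(2014)]{SBCA14}
Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. (2014).
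Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML 2014}.

\bibitem[Zhang et~al.(2023)]{ZLZFTD23}
Zhang, J., Lin, T., Zheng, W., Feng, Z., Teng, Y., and Deng, X. (2023).
Learning thresholds with latent values and censored feedback. arXiv:2312.04653.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proofs for the Lower Bound}
\label{a:lower}

\begin{proof}[Proof of Lemma~\ref{l:info}]
The law of the skill is the same in all games, and so is the law of the decision given the score. It therefore suffices to prove the bound for the score, conditional on each skill $\sigma$.

If $i\notin B_\sigma$, the score has the same law in games $0$ and $i$. If $i\in B_\sigma$, the laws differ only at the two scores chosen with budgets $c_{i-1}$ and $c_i$. Let these have probabilities $m/Z$ and $m'/Z$ in game $0$. In game $i$ they have probabilities $(m+\eta)/Z$ and $(m'-\eta)/Z$, and $m'\ge2\delta\ge2\eta$. By the inequality $\KL(P\|Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$, the divergence is at most
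\[
\frac{\eta^2}Z\Big(\frac1{m+\eta}+\frac1{m'-\eta}\Big)\le\frac{2\eta^2}Z\Big(\frac1m+\frac1{m'}\Big).
\]

Suppose $B_\sigma\ne\emptyset$. By Fact~\ref{f:mono}, the large budgets split into $|B_\sigma|+1$ consecutive runs, each with its own score. The first run contains $c_0$ and the last contains $c_K$. Each of these has weight at least $1$ and borders one separation. Every other run has weight at least $2\delta$ and borders two separations. Other budgets that choose the same scores only increase $m$ and $m'$. The sum over $i$ is therefore at most
\[
\frac{2\eta^2}Z\Big(2+\frac{2(|B_\sigma|-1)}{2\delta}\Big)\le\eta^2\Big(1+\frac{K\nu(y)}\kappa\Big),
\]
using $Z\ge4$ and $2\delta=\kappa/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:few}]
An informed learner receives the same initial information in all $K+1$ games. Let $\mathbf P_i$ be the law of the whole interaction in game $i$. We use two standard facts \citep[Chapters 14 and 15]{LS20}. The chain rule gives $\KL(\mathbf P_0\|\mathbf P_i)=\E_0\sum_tD_i(y_t)$. Pinsker's inequality gives $\E_iY\le\E_0Y+\sqrt{\KL(\mathbf P_0\|\mathbf P_i)/2}$ for every statistic $Y\in[0,1]$.

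By Lemma~\ref{l:info} and the hypothesis,
\[
\frac1K\sum_{i=1}^K\KL(\mathbf P_0\|\mathbf P_i)\le\frac{2\eta^2T}K=\frac{\kappa^2}2.
\]
For a rule $y$, let $\Delta_i(y)=x_L(c_i)-x_L(c_{i-1})$. By Fact~\ref{f:mono}, these numbers are nonnegative and sum to at most $1$. Put $Y_i=\frac1T\sum_t\Delta_i(y_t)$. Pinsker's inequality and concavity of the square root give
\[
\frac1K\sum_{i=1}^K\E_iY_i\le\frac1K+\frac\kappa2\le\frac58.
\]
Fix $i$ with $\E_iY_i\le5/8$. For every rule $y$,
\[
W_i(y)=W_0(y)+\eta\big(x_H(rc_{i-1})-x_H(rc_i)\big)+\eta\Delta_i(y)\le g+\eta\Delta_i(y),
\]
by Lemma~\ref{l:price} and Fact~\ref{f:mono}. By \eqref{e:sup}, the regret in game $i$ is at least
\[
\frac wZ\,\eta T\Big(\frac34-\frac58\Big)\ge\frac{w\kappa^2}{80}\sqrt{KT}.\qedhere
\]
\end{proof}

\subsection{Proofs for the Upper Bound}
\label{a:upper}

\begin{proof}[Proof of Lemma~\ref{l:grid}]
By \eqref{e:opt}, fix $(a,J)$ with $V(a,J)\ge\OPT-\eps$. If $J\le3\eps$, then
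\[
V(a,J)\le V(a,0)+3\eps\le V(0,0)+3\eps\le V(0,\eps)+4\eps,
\]
and $(0,\eps)$ is a candidate.

Now let $J>3\eps$, so that $a<1-3\eps$. Let $J'$ be the largest multiple of $\eps$ that is at most $J-\eps$. Suppose $a'\in X$ satisfies $a'\le a+\eps$ and $F_L(a')\le F_L(a)$. Then $(a',J')$ is a candidate. Changing $J$ to $J'$ loses at most $2\eps$, so \eqref{e:V} gives
\[
V(a',J')\ge V(a,J)-3\eps-\max\{F_H(a)-F_H(a'),0\}.
\]
It remains to find such an $a'$ for which the last term has expectation at most $\eps$.

Suppose a set of budgets is given. If none of them is below $a$, take $a'=0$. Otherwise take $a'=b+\xi$, where $b$ is the largest one below $a$. In both cases $F_L(a')=F_L(a)$ and $F_H(a')\ge F_H(a)$, by the choice of $\xi$.

Suppose no set is given. Let $a'$ be the first point of $X$ that is at least $a$, so $a'\le a+\eps$. Under $y_{0,0}$, a high-skill agent with cap below $1$ scores her cap. So none of the first $m=\lceil1/\eps\rceil$ agents has high skill and cap in $[a,a')$. For $x\in(0,1)$, let $t_x=\inf\{t:\Pr[\sigma=H,\ a\le c\le t]>x\}$. If $F_H(a)-F_H(a')>x$, then $t_x<a'$. In that case all $m$ agents avoided the event $\{\sigma=H,\ a\le c\le t_x\}$, which has probability at least $x$. Hence
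\[
\E\big[F_H(a)-F_H(a')\big]\le\int_0^1(1-x)^m\,dx\le\eps.\qedhere
\]
\end{proof}

The last proof uses a standard sampling fact.

\begin{fact}\label{f:bern}
Let $0<\alpha\le1\le x$. There is a procedure that, with probability at least $1-4e^{-x}$, estimates the unknown bias $\pi$ of a coin to within $\alpha$ using $O(x\pi/\alpha^2+x/\alpha)$ tosses.
\end{fact}
\begin{proof}
By Bernstein's inequality, the mean of $m$ tosses is within $\sqrt{2\pi x/m}+x/m$ of $\pi$ with probability at least $1-2e^{-x}$. First take $\lceil2x/\alpha\rceil$ tosses. Their mean $\hat\pi$ is within $\pi/2+\alpha$ of $\pi$, so $\bar\pi=2\hat\pi+2\alpha$ lies in $[\pi,3\pi+4\alpha]$. Then return the mean of $\lceil8x\bar\pi/\alpha^2\rceil$ new tosses, whose error is at most $\alpha/2+\alpha/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:epoch}]
We estimate the terms of \eqref{e:V}. The number of quantities estimated below is polynomial in $T$. A factor $O(\Lambda)$ in each sample size therefore makes the total failure probability at most $T^{-2}$.

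\emph{The term $G$.} Post a candidate of $\mathcal C$ with the smallest height, and call this rule $y$. For each height $J$ occurring in $\mathcal C$, record $\min\{q,1-J\}/y(q)$ if a high-skill agent with score $q$ is admitted, and record $0$ otherwise. The record lies in $[0,1]$ because $y(q)\ge\min\{q,1\}$. Its mean is $G(J)$ by Fact~\ref{f:stair}. By Hoeffding's inequality, $O(\Lambda/\gamma^2)$ rounds estimate all these values to within $\gamma/16$. Each round costs at most $\gamma$.

\emph{Classes.} Every candidate has $\eps\le a+J\le1$. Split $\mathcal C$ into $O(\Lambda)$ classes of the form $2p<a+J\le4p$, with $p\in\{\frac14,\frac18,\dots\}$. Fix a class. It suffices to estimate $pF_H(a)$ and $pF_L(a)$ to within $\gamma/64$ at each location $a$ of the class. Since $J\le a+J\le4p$ and $w_H+w_L=1$, the last two terms of \eqref{e:V} then have total error at most $\gamma/16$. For each such location $a$, fix a candidate $(a,J_a)$ in the class.

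\emph{Coins.} Let $I$ be a tail $[a,\infty)$, or an interval $[a,a')$ with $a'-a\le\sqrt\eps$, whose finite endpoints are locations of the class. For a tail, post $y=y_{a,J_a}$. For an interval, post the probe $y$ of Lemma~\ref{l:probe} for $(a,J_a)$. In both cases the score lies in $I$ exactly when the cap does, and $y\ge p$ on $I$.

If an agent of skill $\sigma$ with score $q\in I$ is admitted, declare heads with probability $p/y(q)$. In all other cases declare tails. This gives a coin of bias
\[
\pi_\sigma(I)=p\cdot\Pr[\text{skill }\sigma,\ c\in I].
\]
A toss costs at most $\gamma$ for a tail and at most $\gamma+3\sqrt\eps$ for an interval.

\emph{Part 1.} At each location and for each skill, estimate the bias $pF_\sigma(a)$ of the tail coin from $O(\Lambda/\gamma^2)$ tosses. Over all classes the cost is $O(|X|\Lambda^2/\gamma)$.

\emph{Part 2.} Group the locations of the class by the windows $[k\sqrt\eps,(k+1)\sqrt\eps)$. Consider a group $a_0<\dots<a_m$. Estimate $pF_\sigma(a_0)$ to within $\gamma/128$ with the tail coin. There are $O(1/\sqrt\eps)$ groups, so this costs $O(\Lambda/(\gamma\sqrt\eps))$ for the class.

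The \emph{dyadic intervals of level $\ell$} in the group are the intervals $[a_{i2^\ell},a_{(i+1)2^\ell})$ with $i\ge0$ and $(i+1)2^\ell\le m$. There are at most $\lambda=1+\lfloor\log_2|X|\rfloor=O(\Lambda)$ levels. For every dyadic interval $I$, estimate $\pi_\sigma(I)$ to within $\alpha=\gamma/(128\lambda)$ by Fact~\ref{f:bern}. Each $[a_0,a_i)$ is a disjoint union of at most $\lambda$ dyadic intervals. Subtracting their estimates from that of $pF_\sigma(a_0)$ gives $pF_\sigma(a_i)$ to within $\gamma/64$.

The class has at most $2|X|$ dyadic intervals. Those of one level are disjoint, even across groups, so $\sum_I\pi_\sigma(I)\le\lambda$. The number of interval tosses for the class is therefore
\[
O\Big(\frac{\Lambda\lambda}{\alpha^2}+\frac{\Lambda|X|}\alpha\Big)
=O\Big(\frac{\Lambda^4}{\gamma^2}+\frac{\Lambda^2}{\gamma\eps}\Big)
=O\Big(\frac{\Lambda^4}{\gamma\eps}\Big).
\]
Over all classes there are $O(\Lambda^5/(\gamma\eps))$ interval tosses, and these are the only rounds with two jumps. Each costs at most $\gamma+3\sqrt\eps$, for a total of $O\big(\Lambda^5/\eps+\Lambda^5/(\gamma\sqrt\eps)\big)$. This bound also covers the tail coins and the estimation of $G$.
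\end{proof}

\end{document}
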